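\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ba}{\bm a}
\newcommand{\bg}{\bm g}
\newcommand{\bh}{\bm h}
\newcommand{\bu}{\bm u}
\newcommand{\bw}{\bm w}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}
\newcommand{\one}{\bm 1}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\half}{\tilde s}
\newcommand{\fl}{\mathrm{fl}}

\title{Revisiting ZFP: A Short Derivation of the Error Bias\\ When the Discarded Bits Are Fair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scientific data are often compressed with loss and later averaged, and averaging does not remove an error whose mean is nonzero. Fox and Lindstrom derived a formula for the mean error of the ZFP compressor in fixed-precision mode. We give a shorter derivation under weaker hypotheses. We assume that the inverse transform is exact, that each bit discarded by the forward transform or by coefficient truncation equals one with probability $1/2$, and that the two format conversions are exact or act on symmetric variables. The proof treats the $d$-dimensional algorithm as four $(d-1)$-dimensional copies placed between a one-dimensional transform and its inverse. The bias at each position is then obtained by composing $d$ scalar affine maps. The original formula needs two corrections, neither of which affects its dependence on the quantization step in the term due to truncation. We prove the corrected formula and show by an example that both corrections are necessary.
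\end{abstract}

\section{Introduction}
\label{sec:intro}

Large simulations produce more floating-point data than can be stored, so much of their output survives only after lossy compression. An error bound tells the user how far each value may have moved. It does not say whether the errors cancel in an average. That depends on the mean of the error, its \emph{bias}.

We consider ZFP \cite{zfp}, which transforms blocks of $4^d$ values in integer arithmetic and discards the low digits of the resulting coefficients. Lindstrom \cite{distrib} studied its error distribution empirically, and Hammerling et al.\ \cite{hammerling} observed in climate data that the mean error depends on the position within a block. Diffenderfer et al.\ \cite{errorzfp} described each step by an operator and proved worst-case bounds. Using those operators, Fox and Lindstrom \cite[Theorem~5.5]{FL} computed the bias in fixed-precision mode. Their proof, the only one we know, splits the error into four terms. Five preliminary results treat truncation, shifts and the forward transform, and four further lemmas carry the terms through the decoder.

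In this paper, we obtain the bias from two short calculations and one induction. Suppose that the inverse transform is exact, that the bits discarded by the forward transform and by coefficient truncation are fair, and that the format conversions are exact or have symmetric inputs. Theorem~\ref{thm:main} states that a block $\bx$ and its reconstruction $\hat\bx$ then satisfy
\begin{equation}\label{eq:intro}
 \E\bigl[2^{-\ell}(\hat\bx-\bx)\bigr]=L_d^{-1}(\mu\one+\bE_d),
 \qquad \mu=\frac{(-2)^m-1}{6}.
\end{equation}
Here $2^\ell$ is the scale of the block, $m$ is the number of discarded bit planes, $L_d$ is the exact transform, and $\bE_d$ is the mean error of its integer implementation.

The simplification comes from applying the induction to the whole round trip, encoder and decoder together. The first pass of the transform is followed by four copies of the lower-dimensional algorithm. All four have the same bias, so along any line of that first pass they add a single scalar to the mean. The induction step is therefore one-dimensional, and it handles the transform error and the truncation error at once. We need no bit-vector spaces, no symbolic expression for the individual rounding errors, no separate computation of $\bE_d$, and no cases for the leading digit or the parity of $m$.

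Equation~\eqref{eq:intro} is a corrected form of the identity printed in \cite{FL}. We do not prove the printed identity, which is false under these assumptions. It places $\bE_d$ differently from the lemmas on which it rests, and it omits the constant $-1/6$ in $\mu$. The bias theorem, the fair-bit model and the value of $\bE_d$ are due to Fox and Lindstrom, who also use induction on $d$, for the forward transform alone. Treating the roundings of an integer transform as additive errors is an older idea; see Reichel et al.\ \cite{reichel}. Our contribution is the induction on the round trip, the scalar formula it yields, and the corrections.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:bias} gives the assumptions and the two calculations. Section~\ref{sec:total} proves the theorem and compares it with the original statement. Section~\ref{sec:example}, which the proof does not use, gives an input satisfying all the assumptions, and Section~\ref{sec:conclusion} concludes.

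\section{Preliminaries: Definitions and Notation}
\label{sec:prelim}

A \emph{block} is an array indexed by $(i_1,\dots,i_d)\in\{1,2,3,4\}^d$; for $d=0$ it is a scalar. A \emph{line} along axis $j$ consists of the four entries obtained by fixing every index except $i_j$. A \emph{slice} is the $(d-1)$-dimensional block obtained by fixing $i_1$. A \emph{pass} of a map along an axis applies that map to every line along the axis. Scalar maps act on blocks entry by entry, and $\one$ is the all-ones array of the appropriate size.

Every integer has a unique finite negabinary expansion $a=\sum_{j\ge0}a_j(-2)^j$ with digits $a_j\in\{0,1\}$ \cite[\S4.1]{knuth}. For a fixed $m\ge0$, define \emph{truncation} and \emph{halving} by
\[
 Q(a)=a-\sum_{j=0}^{m-1}a_j(-2)^j,\qquad \half(a)=\lfloor a/2\rfloor .
\]
Truncation discards $m$ digits, and halving discards the parity bit of its argument. A random bit is \emph{fair} if it equals one with probability $1/2$. A random variable $v$ is \emph{symmetric} if $v$ and $-v$ have the same distribution.

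\section{The ZFP Algorithm}
\label{sec:alg}

We use the model and the step numbering of \cite{errorzfp,FL}, written in ordinary arithmetic. The parameters are the floating-point precision $k$, the integer precision $q\ge k$, and the number $\beta$ of retained bit planes, where $0\le\beta\le q-2d+2$. Put $m=q+2-\beta$ and $\Delta=2^m$.

\subsection{Steps 1 and 2}
The data are cut into blocks. A nonzero block $\bx$ is scaled to
\[
 \bu=2^{-\ell}\bx,\qquad \ell=\lfloor\log_2\|\bx\|_\infty\rfloor-q+1,
\]
and $\bu$ is rounded toward zero to an integer block $\bw$. Since $\|\bu\|_\infty<2^q$, all scaled quantities are bounded and their expectations exist.

\subsection{Step 3}
The integer transform $\tilde L:\Z^4\to\Z^4$ performs the updates in Table~\ref{tab:lift}. With $\half(t)$ replaced by $t/2$, the same updates give the linear map $L$, where
\[
 L=\frac1{16}\begin{bmatrix}4&4&4&4\\5&1&-1&-5\\-4&4&4&-4\\-2&6&-6&2\end{bmatrix},
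 \qquad
 L^{-1}=\frac14\begin{bmatrix}4&6&-4&-1\\4&2&4&5\\4&-2&4&-5\\4&-6&-4&1\end{bmatrix}.
\]
The transform $\tilde L_d$ consists of passes of $\tilde L$ along axes $1,\dots,d$, in that order. Its exact counterpart is $L_d=L^{\otimes d}$. Both are the identity when $d=0$. The coefficients of the block are $\by=\tilde L_d\bw$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|ll|c|}
\hline
Row & \multicolumn{2}{c|}{Updates, from left to right} & Trace of $16\ba$\\
\hline
1 & $\ba_1\leftarrow\half(\ba_1+\ba_4)$ & $\ba_4\leftarrow\ba_4-\ba_1$ & $(-4,0,0,4)$\\
2 & $\ba_3\leftarrow\half(\ba_3+\ba_2)$ & $\ba_2\leftarrow\ba_2-\ba_3$ & $(-4,4,-4,4)$\\
3 & $\ba_1\leftarrow\half(\ba_1+\ba_3)$ & $\ba_3\leftarrow\ba_3-\ba_1$ & $(-8,4,4,4)$\\
4 & $\ba_4\leftarrow\half(\ba_4+\ba_2)$ & $\ba_2\leftarrow\ba_2-\ba_4$ & $(-8,4,4,0)$\\
5 & $\ba_4\leftarrow\ba_4+\half(\ba_2)$ & & $(-8,4,4,-2)$\\
6 & $\ba_2\leftarrow\ba_2-\half(\ba_4)$ & & $(-8,9,4,-2)$\\
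\hline
\end{tabular}
\caption{The transform $\tilde L$. The last column, used in Lemma~\ref{lem:lift}, follows the zero vector through the updates with $\half(t)$ replaced by $t/2-1/4$.}
\label{tab:lift}
\end{table}

\subsection{Steps 4 through 8}
Steps 4 to 7 reorder and encode the coefficients without loss. Step 8 replaces $\by$ by $Q(\by)$.

\subsection{The Round Trip}
The decoder applies $L_d^{-1}$ exactly, as in \cite[Definition~3.1]{FL}. The restriction on $\beta$ is made there to justify this choice and plays no further role. The decoder then applies the map $\fl_k$, which keeps the sign and the $k$ leading bits of a number, and restores the scale. Thus
\begin{equation}\label{eq:roundtrip}
 \hat\bx=2^\ell\,\fl_k(\bz),\qquad \bz=R_d(\bw),\qquad R_d:=L_d^{-1}\circ Q\circ\tilde L_d .
\end{equation}
In the notation of \cite{FL}, $\hat\bx=\tilde D(\tilde C(\bx))$ and $\bx=D(C(\bx))$.

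\section{The Sources of Bias}
\label{sec:bias}

Let $\bx$ be a random nonzero block. We use three assumptions, none of which involves independence.
\begin{itemize}
\item[(A1)] The parity bit discarded by each halving in the computation of $\tilde L_d\bw$ is fair.
\item[(A2)] Each of the $m$ lowest negabinary digits of each entry of $\tilde L_d\bw$ is fair.
\item[(A3)] Each entry of $\bu$ is either almost surely an integer or symmetric. Each entry of $\bz$ is either almost surely unchanged by $\fl_k$ or symmetric.
\end{itemize}

\subsection{Truncation}

\begin{lemma}\label{lem:trunc}
If the $m$ lowest negabinary digits of a random integer $a$ are fair, then
\[
 \E[Q(a)-a]=\mu:=\frac{(-2)^m-1}{6}.
\]
\end{lemma}
\begin{proof}
Each discarded digit has mean $1/2$, so the expectation is $-\frac12\sum_{j=0}^{m-1}(-2)^j=\mu$.
\end{proof}

\subsection{The Integer Transform}
Define
\[
 \bg=\tfrac18(1,-1,-3,-13)^t,\qquad \bh=L^{-1}\one=\tfrac14(5,15,1,-5)^t .
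\]

\begin{lemma}\label{lem:lift}
Let $\ba$ be a bounded random vector in $\Z^4$. If the six parity bits discarded in computing $\tilde L\ba$ are fair, then $\E[\tilde L\ba]=L(\E[\ba]+\bg)$.
\end{lemma}
\begin{proof}
If $c$ has parity bit $\varepsilon$, then $\half(c)=(c-\varepsilon)/2$. For fair $\varepsilon$ this gives $\E[\half(c)]=\E[c]/2-1/4$. Hence the means obey the updates of Table~\ref{tab:lift} with $\half(t)$ replaced by $t/2-1/4$. These updates form an affine map with linear part $L$. Its value at zero, computed in the table, is $\frac1{16}(-8,9,4,-2)^t=L\bg$.
\end{proof}

\section{The Total Compression Error}
\label{sec:total}

For $i\in\{1,2,3,4\}$, define the scalar map
\[
 \varphi_i(s)=\bg_i+\bh_i\,s .
\]

\begin{lemma}\label{lem:round}
Let $d,m\ge0$, and let $\bw$ be a bounded random integer block satisfying \textup{(A1)} and \textup{(A2)}. Then
\[
 \E[R_d(\bw)-\bw]_{i_1,\dots,i_d}=(\varphi_{i_1}\circ\cdots\circ\varphi_{i_d})(\mu).
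\]
\end{lemma}
\begin{proof}
For $d=0$ we have $R_0=Q$, and the claim is Lemma~\ref{lem:trunc}.

Let $d\ge1$. The forward passes along axes $2,\dots,d$ and the map $Q$ act within slices, and the inverse passes commute with one another. Therefore $R_d$ consists of three stages:
\[
 \text{$\tilde L$ along axis 1},\qquad
 \text{$R_{d-1}$ on each of the four slices},\qquad
 \text{$L^{-1}$ along axis 1}.
\]
Fix $i_2,\dots,i_d$, and let $\ba$ be the corresponding line of $\bw$ along axis 1. By Lemma~\ref{lem:lift}, this line has mean $L(\E[\ba]+\bg)$ after the first stage.

The bits discarded in the second stage are fair by (A1) and (A2), so the induction hypothesis applies to each slice. The line meets all four slices at the same position $(i_2,\dots,i_d)$. Hence the second stage adds the same number $s=(\varphi_{i_2}\circ\cdots\circ\varphi_{i_d})(\mu)$ to the mean of each of its entries. After the third stage its mean is
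\[
 L^{-1}\bigl(L(\E[\ba]+\bg)+s\one\bigr)=\E[\ba]+\bg+s\bh .
\]
Entry $i_1$ of $\bg+s\bh$ is $\varphi_{i_1}(s)$.
\end{proof}

As in \cite{FL}, let $\bE_d=\E[\tilde L_d\bw-L_d\bw]$ be the mean error of the forward transform.

\begin{theorem}\label{thm:main}
Let $d\ge1$, let $\bx$ be a random nonzero block satisfying \textup{(A1)--(A3)}, and let $\hat\bx$ be given by \eqref{eq:roundtrip}. Then
\begin{equation}\label{eq:main}
 \E\bigl[2^{-\ell}(\hat\bx-\bx)\bigr]=L_d^{-1}(\mu\one+\bE_d),
 \qquad \mu=(-1)^m\frac{\Delta}{6}-\frac16 .
\end{equation}
The entry of this block at $(i_1,\dots,i_d)$ is $(\varphi_{i_1}\circ\cdots\circ\varphi_{i_d})(\mu)$.
\end{theorem}
\begin{proof}
Rounding toward zero and $\fl_k$ are odd maps, so their errors on a symmetric variable have mean zero. Thus (A3) gives $\E[\bw]=\E[\bu]$ and $\E[\fl_k(\bz)]=\E[\bz]$. The left side of \eqref{eq:main} is therefore $\E[R_d(\bw)-\bw]$, whose entries are given by Lemma~\ref{lem:round}.

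Each entry is an affine function of $\mu$. Its slope is $\bh_{i_1}\cdots\bh_{i_d}$, the corresponding entry of $L_d^{-1}\one$. To identify the constant terms, apply Lemma~\ref{lem:round} to the same $\bw$ with $m=0$. Then $\mu=0$ and $Q$ is the identity, so they form the block $\E[L_d^{-1}\tilde L_d\bw-\bw]=L_d^{-1}\bE_d$.
\end{proof}

This completes the proof. When $\ell$ is fixed, as it is treated in \cite{FL}, the factor $2^\ell$ moves to the right side of \eqref{eq:main}. The bias is never the zero block: on each line along axis 1 it equals $\bg+s\bh$ for some $s$, and $\bg$ is not a multiple of $\bh$.

The explicit value of $\bE_d$ also follows. At $\mu=0$ the induction step reads $L_d^{-1}\bE_d=\bg\otimes\one+\bh\otimes L_{d-1}^{-1}\bE_{d-1}$. Multiplying by $L_d$ gives
\[
 \bE_1=L\bg=\bigl(-\tfrac12,\tfrac9{16},\tfrac14,-\tfrac18\bigr)^t,
 \qquad
 \bE_d=\bE_1\otimes L_{d-1}\one+\one\otimes\bE_{d-1}.
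\]
These are the values in \cite[Lemma~4.5 and Theorem~4.6]{FL}.

\subsection{Comparison with the Original Assumptions}
Each of (A1)--(A3) follows from the corresponding assumption in \cite{FL}, to which the numbers in this list refer.
\begin{itemize}
\item Lemma~4.5 and Theorem~4.6 assume that the halving errors are independent and uniform on $\{-\frac12,0\}$. This gives (A1).
\item Lemma~5.3 takes each coefficient to be uniform among negabinary strings of length $q+2$ whose leading one is retained.\footnote{The condition is printed in terms of the minimum exponent, which taken literally would make truncation exact. We state it as it is used in the proof of that lemma and described after Theorem~5.5.} This restricts only the digits in positions $m$ and above, so (A2) holds.
\item The bound on the exponent range in Lemma~5.1 makes $\bu$ an integer block. The proof of Lemma~5.4 treats the entries of $\bz$ as uniform signed binary numbers, which are symmetric. This gives (A3).
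\end{itemize}
The assumptions in \cite{FL} are imposed stage by stage and cannot all hold for a single random block. For instance, they make both $\bw$ and $\bz$ symmetric, which would force the bias to vanish. Conditions (A1)--(A3) keep only what the calculation needs, and Section~\ref{sec:example} shows that they can hold together. The stage-by-stage reading gives the same mean, since the mean error of each operation above depends only on the assumption made at that operation.

\subsection{Comparison with the Original Formula}
For fixed $\ell$, the value of $\E[\hat\bx-\bx]$ printed in \cite[Theorem~5.5]{FL} is
\begin{equation}\label{eq:printed}
 \pm\Delta\frac{2^\ell}{6}\bigl(L_d^{-1}\one+\bE_d\bigr).
\end{equation}
It is derived there by adding the conclusions of Lemmas~5.1--5.4, but their sum is
\begin{equation}\label{eq:sum}
 2^\ell L_d^{-1}\Bigl(\pm\frac{\Delta}{6}\one+\bE_d\Bigr).
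\end{equation}
This is the first correction. The forward transform precedes truncation, so its error cannot scale with $\Delta$.

The second correction is the constant $-1/6$ in $\mu$. Lemma~4.4 of \cite{FL} sums over all digit positions below $m$, including the negative ones, although the coefficients are integers. Under that idealization the sum in Lemma~\ref{lem:trunc} becomes $-\frac12\sum_{j=-\infty}^{m-1}(-2)^j=(-1)^m\Delta/6$. Our induction accepts any value of $\mu$ in its base case, and with this value it gives exactly \eqref{eq:sum}.

All three formulas contain the same truncation term $\pm2^\ell(\Delta/6)L_d^{-1}\one$. For the error $\hat\bx-\bx$ its sign is $(-1)^m$; the parity rule in \cite[Lemma~5.3]{FL} gives the sign for $\bx-\hat\bx$.

\section{An Exact Example}
\label{sec:example}

Assumptions (A1) and (A2) concern intermediate values. They can be deduced from a condition on $\bw$ alone, by a discrete form of the familiar principle that uniform low-order parts give uniform rounding errors (see \cite{widrow}). Call a random integer array \emph{$p$-uniform} if its entries modulo $2^p$ are independent and uniform.

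\begin{proposition}\label{prop:uniform}
If $\bw$ is $(m+4d)$-uniform, then \textup{(A1)} and \textup{(A2)} hold.
\end{proposition}
\begin{proof}
Divide each pass into four rounds, performed on all lines at once: rows 1--2, rows 3--4, row 5 and row 6 of Table~\ref{tab:lift}. A round acts on disjoint pairs $(a,b)$. It sends each pair to $(\half(c),\,b-\half(c))$ with $c=a+b$, or to $(c,\,b\pm\half(c))$ with $c=a$.

Suppose that the block is $p$-uniform before a round, with $p\ge1$. Then $(c,b)$ is $p$-uniform, so the parity of $c$ is fair. Modulo $2^{p-1}$, the first new entry is uniform and is determined by $c\bmod 2^p$, while the second is uniform given $c\bmod 2^p$. The new residues of a pair depend only on its old residues modulo $2^p$, so the whole block is now $(p-1)$-uniform. Applying this to all $4d$ rounds proves (A1) and shows that $\by$ is $m$-uniform.

The $2^m$ sums $\sum_{j=0}^{m-1}a_j(-2)^j$ are distinct modulo $2^m$, as one sees from the lowest digit at which two of them differ. The $m$ lowest digits of an integer thus correspond bijectively to its residue modulo $2^m$, and (A2) follows.
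\end{proof}

Now take $d=1$ and $k=q=\beta=30$, so that $m=2$, $\Delta=4$ and $\mu=1/2$. Let the four entries of $\bx$ be independent and uniform on the $64$ integers in $[3\cdot2^{28},\,3\cdot2^{28}+64)$. Then $\ell=0$ and $\bx=\bu=\bw$ is $6$-uniform, which gives (A1) and (A2).

To check (A3), note that $\bz$ is an integer vector because $Q(\by)\in4\Z^4$. Each row of Table~\ref{tab:lift} at most doubles the maximum-norm distance between the integer and exact computations and adds at most $1/2$. Hence $\|\by-L\bx\|_\infty<32$. Truncation adds at most $2$, and $\|L^{-1}\|_\infty=15/4$, so $\|\bz-\bx\|_\infty<128$. The entries of $\bz$ therefore lie in $(0,2^{30})$ and are unchanged by $\fl_{30}$.

Theorem~\ref{thm:main} now gives
\[
 \E[\hat\bx-\bx]=\bg+\tfrac12\bh=\bigl(\tfrac34,\tfrac74,-\tfrac14,-\tfrac94\bigr)^t .
\]
For the third entry, \eqref{eq:printed} gives $\pm\frac13$, and \eqref{eq:sum} gives $-\frac5{24}$ or $-\frac{13}{24}$. These values can be ruled out even without the theorem: the mean is an average of $2^{24}$ integers, so its denominator is a power of two. Both corrections are therefore necessary.

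\section{Conclusion}
\label{sec:conclusion}

With an exact inverse transform and under (A1)--(A3), the scaled bias of fixed-precision ZFP at position $(i_1,\dots,i_d)$ is $(\varphi_{i_1}\circ\cdots\circ\varphi_{i_d})(\mu)$. Truncation supplies the number $\mu$, and each axis applies one affine map. This proves the theorem of Fox and Lindstrom, in corrected form, for every dimension and every precision in their range.

For real data the assumptions remain a model. With IEEE inputs we have $k<q$, so the largest entry of $\bw$ is even and Proposition~\ref{prop:uniform} does not apply. Smooth blocks also have small coefficients, whose discarded digits need not be fair. Both effects are discussed in \cite{FL}, and we make no claim about the bias when they cause (A1) or (A2) to fail.

\begin{thebibliography}{9}

\bibitem{errorzfp}
J.~Diffenderfer, A.~Fox, J.~Hittinger, G.~Sanders, and P.~Lindstrom,
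\emph{Error analysis of ZFP compression for floating-point data},
SIAM J. Sci. Comput., 41 (2019), pp.~A1867--A1898.

\bibitem{FL}
A.~Fox and P.~Lindstrom,
\emph{Enhancing ZFP: A statistical approach to understanding and reducing error bias in a lossy floating-point compression algorithm},
arXiv:2407.01826, 2024.

\bibitem{hammerling}
D.~M. Hammerling, A.~H. Baker, A.~Pinard, and P.~Lindstrom,
\emph{A collaborative effort to improve lossy compression methods for climate data},
in 5th International Workshop on Data Analysis and Reduction for Big Scientific Data (DRBSD-5), IEEE, 2019.

\bibitem{knuth}
D.~E. Knuth,
\emph{The Art of Computer Programming, Vol.~2: Seminumerical Algorithms},
3rd ed., Addison-Wesley, 1997.

\bibitem{zfp}
P.~Lindstrom,
\emph{Fixed-rate compressed floating-point arrays},
IEEE Trans. Vis. Comput. Graph., 20 (2014), pp.~2674--2683.

\bibitem{distrib}
P.~Lindstrom,
\emph{Error distributions of lossy floating-point compressors},
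in JSM Proceedings, American Statistical Association, 2017.

\bibitem{reichel}
J.~Reichel, G.~Menegaz, M.~Nadenau, and M.~Kunt,
\emph{Integer wavelet transform for embedded lossy to lossless image compression},
IEEE Trans. Image Process., 10 (2001), pp.~383--392.

\bibitem{widrow}
B.~Widrow and I.~Koll\'ar,
\emph{Quantization Noise: Roundoff Error in Digital Computation, Signal Processing, Control, and Communications},
Cambridge University Press, 2008.

\end{thebibliography}

\end{document}
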